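# Sharp Error Bounds for Linear Combinations of Regularized Rankers on a Given Parameter Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

The linear functional strategy tries to imitate the best linear combination of rankers computed on a grid of regularization parameters. We determine how accurate that combination is in the worst case, for Lavrentiev regularization under Hölder source conditions, when its coefficients may depend on the sample and on the unknown distribution. For sample size $m$ we consider grids in $[m^{-1/2},1]$ whose cardinality $q$ is at most a small power of $m$. If the square roots of the parameters have a bounded sum, we find the error up to constant factors and characterize the order optimal grids by a Müntz-type condition. We also show that serving an interval of smoothness indices with the best single grid costs a factor of order $m^{(\kappa+o(1))/(2q)}$ as $q\to\infty$, with an explicit $\kappa$. For ill-posed equations with deterministic noise, the error formula holds for every finite grid.

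*Keywords:* Regularization, Ranking, Aggregation, Lower bounds, Rational approximation

## 1. Introduction

In least squares ranking, a function is learned from $m$ labeled examples so that its increments predict differences of labels [2]. In a reproducing kernel Hilbert space this leads to an ill-posed equation [3]. The equation is usually solved for a whole grid $\alpha_1<\dots<\alpha_q$ of regularization parameters, because the right parameter depends on the unknown smoothness of the target.

Kriukova, Panasiuk, Pereverzyev and Tkachenko [1] proposed to combine the resulting rankers linearly, with coefficients estimated by a linear functional strategy; see also [4]. Their bounds for the combination consist of the error of the best element of the span plus a remainder. The first term limits every possible improvement of the strategy, but its dependence on the grid is not evaluated in [1]. Can a combination compensate for a grid that misses the right parameter, and how many rankers does this take?

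Several upper bounds are known for deterministic problems. Extrapolation from $q$ Tikhonov approximations raises the qualification to $q$ [5], and nonstationary iterated Tikhonov regularization is governed by $\sum_p\alpha_p^{-1}$ [6]. The span was identified as a rational Krylov space in [7], and convergence rates for its residual-minimizing element are studied in [8]. On the side of lower bounds, [9] proves saturation for a single kernel ridge estimator, and [10] gives exact error curves for one-parameter analytic filters. Nemirovsky [11] treats polynomial Krylov spaces. We are not aware of a matching lower bound for the span generated by a general grid.

In this paper we attach to a grid a sequence of *effective parameters* and express the worst-case error of the best combination through them. For ranking we assume a source condition of order $r$, parameters in $[m^{-1/2},1]$, and $q\le m^{1/(30(r+1))}$. Our bounds match up to constants when $\sum_p\sqrt{\alpha_p}$ is bounded.

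One consequence is easy to state. Let $\beta=m^{-1/(2r+2)}$ be the a priori parameter of [1]. Under the assumptions just listed, the span achieves the excess risk order $m^{-(2r+1)/(2r+2)}$ if and only if
$$\sum_{p=1}^q\min\Big\{\sqrt{\alpha_p/\beta},\ \sqrt{\beta/\alpha_p}\Big\}$$
stays away from zero after its $\lceil r+1/2\rceil-1$ largest terms are deleted. Thus many badly tuned rankers can replace a well tuned one. Nevertheless, a grid that is order optimal for an interval of values of $r$ must have at least a constant times $\log m$ points, and we find the asymptotically exact exponent of the loss with fewer.

The phase function and the Bernstein inequality used below are classical tools of rational approximation with prescribed poles [12, 13]. Sums like the one above occur in the density theorems of that theory. Constructing a least favourable spectrum by duality follows the idea of [11].

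Section 2 describes the setting. Section 3 solves an extremal problem for rational functions and transfers the solution to random samples. Section 4 applies the result to the design of grids.

## 2. Problem Setting

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn independently from a distribution $\rho$ on $X\times[-1,1]$, where $X$ is a compact subset of a Euclidean space. Put $f_\rho(x)=\mathbb E(y\mid x)$. Let $K$ be a Mercer kernel with $K(x,x)\le1$, and let $\|\cdot\|$ be the norm of its space $\mathcal H_K$. The ranking operator of [1] and its empirical version are
$$L=\mathbb E(K_x\otimes K_x)-\mathbb EK_x\otimes\mathbb EK_x,\qquad L_{\mathbf x}=m^{-1}S_{\mathbf x}^*PS_{\mathbf x}.$$
Here $S_{\mathbf x}f=(f(x_i))_{i=1}^m$ and $P=I-m^{-1}\mathbf 1\mathbf 1^T$. Both operators lie between $0$ and $I$.

For $r>0$, let $\mathcal P_r$ be the class of all such triples $(X,K,\rho)$ with $f_\rho=L^rv$ and $\|v\|\le1$. We fix $\theta\in[0,1/2]$ and measure errors by $\|f\|_\theta=\|L^\theta f\|$. For $\theta=0$ this is the norm of $\mathcal H_K$. The excess ranking risk of $f$ equals $2\|f-f_\rho\|_{1/2}^2$ by [1, (19)].

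### 2.1. Linear combinations of rankers

A grid is a set $\mathcal A=\{\alpha_1<\dots<\alpha_q\}$ of positive numbers. The Lavrentiev rankers are
$$f_{\mathbf z}^\alpha=(L_{\mathbf x}+\alpha I)^{-1}m^{-1}S_{\mathbf x}^*P\mathbf y,$$
where our $\alpha$ is the $\alpha/2$ of [1]. We study
$$E_m(\mathcal A,r)=\sup_{\mathcal P_r}\ \mathbb E\min_{\mathbf c\in\mathbb R^q}\Big\|\sum_pc_pf_{\mathbf z}^{\alpha_p}-f_\rho\Big\|_\theta .$$
The minimum is inside the expectation, so a lower bound applies to every rule for choosing coefficients. Since $\|f\|_{1/2}$ is the standard deviation of $f(x)$, a lower bound for $\theta=1/2$ also applies to the $L_2$-minimum in [1, Theorem 10].

Put
$$g(t)=\sum_p\frac{c_p}{t+\alpha_p},\qquad R(t)=1-tg(t),\qquad \varepsilon_i=y_i-f_\rho(x_i).$$
Then
$$\sum_pc_pf_{\mathbf z}^{\alpha_p}-f_\rho=-R(L_{\mathbf x})f_\rho+g(L_{\mathbf x})\xi,\qquad \xi=m^{-1}S_{\mathbf x}^*P\varepsilon. \tag{1}$$

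For a tuple $a$ of $q$ positive numbers, not necessarily distinct, let $\mathcal Q(a)$ be the space of real rational functions with denominator $\prod_p(u+a_p)$ and numerator of degree at most $q$. By partial fractions, the functions $R$ in (1) are exactly the elements of $\mathcal Q(\mathcal A)$ with $R(0)=1$.

### 2.2. Effective regularization parameters

**Definition 1.** For $0<a_1\le\dots\le a_q$, the *phase* $\phi$ and the *effective parameters* $\tau_1<\dots<\tau_q$ are given by
$$\phi(u)=\sum_{p=1}^q\arctan\sqrt{u/a_p},\qquad \phi(\tau_j)=\frac{(2j-1)\pi}4 .$$
We set $\tau_0=0$ and $\tau_j=\infty$ for $j>q$.

Each $\tau_j$ is non-decreasing in every $a_p$ and homogeneous of degree one in $a$. Below, $x\wedge y=\min\{x,y\}$.

**Definition 2.** Let $s>0$, $0<\nu\le1$, $\delta>0$, $0<h\le1$ and $n=\lceil s\rceil$. Let $\tau_j$ be the effective parameters of $(\alpha_p\wedge h)_p$, and put $\sigma_j=\tau_j\wedge h$. Define
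$$B_j=\sigma_j\sigma_{j+1}\cdots\sigma_{j+n-2}\,\sigma_{j+n-1}^{\,s-n+1},\qquad 
\Lambda_h=\min_{1\le j\le q+1}\big(B_j+\delta\sigma_j^{-\nu}\big). \tag{2}$$
For $s\le1$ this means $B_j=\sigma_j^s$.

We write $\beta=\delta^{1/(s+\nu)}$. Since $B_j\ge\sigma_j^s$, we always have $\Lambda_h\ge\beta^s$. For ranking we take
$$s=r+\theta,\qquad\nu=1-\theta,\qquad\delta=m^{-1/2},\qquad\beta=m^{-1/(2r+2)}. \tag{3}$$
Then $\beta^s$ is the rate given in [1] for $\theta=0$ and $\theta=1/2$.

Unless stated otherwise, positive constants $c,C$, including those hidden in $\asymp$, depend only on $s$ and $\nu$. They can be chosen uniformly for $r$ in a compact subset of $(0,\infty)$. They do not depend on the grid or on $q$.

## 3. The error of the best linear combination

### 3.1. Preliminaries

**Proposition 1** ([12]). *If $F\in\mathcal Q(a)$, then $|F'(u)|\le2\phi'(u)\sup_{[0,\infty)}|F|$ for all $u>0$.*

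This is the Bernstein inequality on the real line, applied to $F(x^2)$, whose poles are among $\pm i\sqrt{a_p}$.

For $0\le l\le q$ we have $\phi=l\pi/2+U_l-V_l$, where
$$U_l(u)=\sum_{p>l}\arctan\sqrt{u/a_p},\qquad V_l(u)=\sum_{p\le l}\arctan\sqrt{a_p/u}.$$
For $1\le l\le q$, it follows that $U_{l-1}(\tau_l)\ge\pi/4$ and $V_l(\tau_l)\ge\pi/4$. Hence
$$\sum_{p\ge l}\sqrt{\tau_l/a_p}\ge\frac\pi4,\qquad\sum_{p\le l}\sqrt{a_p/\tau_l}\ge\frac\pi4. \tag{4}$$
For a set $S$ of indices, put
$$d_S(u)=\sum_{p\in S}\big(\sqrt{u/a_p}\wedge\sqrt{a_p/u}\big).$$
We write $d$ when $S$ contains all indices. The inequalities (4) can be reversed at the ends of a long gap.

**Proposition 2.** *Let $\Gamma_0=e^{25}$. If $0\le l\le q$ and $\tau_{l+1}\ge\Gamma_0\tau_l$, then*
$$\sum_{p>l}\sqrt{\tau_{l+1}/a_p}\le2,\qquad\sum_{p\le l}\sqrt{a_p/\tau_l}\le2 ,$$
*where empty sums are zero.*

*Proof.* We have $u\phi'(u)\ge d(u)/4$, and $\phi$ increases by at most $\pi/2$ on $(\tau_l,\tau_{l+1})$. So this interval contains a point $u$ with $d(u)\le\pi/12$.

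For $l'=\#\{p:a_p\le u\}$ we get $U_{l'}(u)+V_{l'}(u)\le\pi/12$, and therefore $|\phi(u)-l'\pi/2|\le\pi/12$. Since $|\phi(u)-l\pi/2|<\pi/4$, it follows that $l'=l$.

If $l<q$, then $U_l(\tau_{l+1})=\pi/4+V_l(\tau_{l+1})\le\pi/4+V_l(u)\le\pi/3$. By superadditivity of the tangent, the first sum is at most $\tan(\pi/3)<2$. If $l>0$, then likewise $V_l(\tau_l)\le\pi/4+U_l(u)\le\pi/3$, which bounds the second sum. □

Call $F$ a *$b$-filter* if $F(0)=1$ and
$$0\le F(u)\le1\wedge(b/u),\qquad 1-F(u)\le u/b\qquad(u>0).$$
The Lavrentiev residual $b/(u+b)$ is an example. The next statement builds such filters from parameters that may all be far from $b$.

**Proposition 3.**

*(a) If $d_S(w)\ge\eta$ with $0<\eta\le1$, then $\mathcal Q((a_p)_{p\in S})$ contains a $b$-filter with $\eta^2/4\le b/w\le4/\eta^2$.*

*(b) Let $1\le l\le q$ and $S_l=\{p:p\equiv l\bmod n\}$. Then $d_{S_l}(w)\ge\pi/(4n)$ for every $w$ between $\tau_l$ and $a_l$, endpoints included.*

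*Proof.* (a) For a nonempty $S'\subset S$, let $\psi$ be the phase of $(a_p)_{p\in S'}$ and let $b=(\sum_{S'}a_p^{-1/2})^{-2}$. The identity
$$\cos2\psi(u)=\operatorname{Re}\prod_{p\in S'}\frac{(\sqrt{a_p}+i\sqrt u)^2}{a_p+u}$$
shows that the Fejér-type function $F(u)=(b/u)\sin^2\psi(u)$ belongs to $\mathcal Q((a_p)_{p\in S'})$.

With $x=\sqrt{u/b}$ we have $x-x^3/3\le\psi\le x$. Thus $F\le1\wedge x^{-2}$. For $x\le1$ we also have $\sin\psi\ge x-x^3/2$, whence $F\ge1-x^2$. So $F$ is a $b$-filter.

If $F$ is constructed from the numbers $1/a_p$ instead, then $1-F(1/u)$ lies in $\mathcal Q((a_p)_{p\in S'})$ and is a $b$-filter with $b=(\sum_{S'}a_p^{1/2})^2$.

Now either the $a_p\ge w$ or the $a_p\le w$ contribute at least $\eta/2$ to $d_S(w)$. A minimal subset $S'$ of them with this property has $\eta/2\le d_{S'}(w)\le1$. Use the first construction in the first case and the second in the other.

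(b) If $\tau_l\le w\le a_l$, the numbers $\sqrt{w/a_p}$, $p\ge l$, are non-increasing and at most one. By (4) their sum is at least $\pi/4$. The indices $l,l+n,l+2n,\dots$ carry at least the fraction $1/n$ of it. If $a_l\le w\le\tau_l$, use the second inequality in (4) and the indices $l,l-n,\dots$. □

We also need a standard duality fact.

**Proposition 4.** *Let $\ell_1,\dots,\ell_N$ be affine functions on $\mathbb R^q$ and $\Phi=\max_i|\ell_i|$. There is a probability vector $(\pi_i)$ with $\pi_i\ge1/(2N)$ such that $\sum_i\pi_i\ell_i(\mathbf c)^2\ge\frac12\min\Phi^2$ for all $\mathbf c$.*

*Proof.* The minimum is attained, being a distance to a subspace of $\ell_\infty^N$. At a minimizer, zero is a convex combination, with weights $\pi_i^*$, of the gradients of those $\ell_i^2$ that equal $\Phi^2$ there. This point therefore minimizes the convex function $\sum\pi_i^*\ell_i^2$, with value $\min\Phi^2$. Average $\pi^*$ with the uniform vector. □

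Finally, we use two known perturbation bounds (see [14]). For compact non-negative operators $A,B$ and $0<e\le1$,
$$\|A^e-B^e\|\le\|A-B\|^e,\qquad\|F(A)-F(B)\|_{HS}\le\operatorname{Lip}(F)\|A-B\|_{HS}. \tag{5}$$
The Lipschitz constant is taken on an interval containing both spectra.

### 3.2. An extremal problem for rational functions

Consider
$$\Psi_h(\mathbf c)=\sup_{0<t\le h}\max\big\{t^s|R(t)|,\ \delta t^{-\nu}|1-R(t)|\big\}.$$

**Theorem 5.** *Let $s>0$, $0<\nu\le1$ and $\beta\le h\le1$. For every finite grid, $\inf_{\mathbf c}\Psi_h(\mathbf c)\asymp\Lambda_h$.*

*Proof.* Dividing $t$ and $\alpha_p$ by $h$, and $\delta$ by $h^{s+\nu}$, reduces the claim to $h=1$. The substitution $u=t/(1-t)$ turns $\mathcal Q(\mathcal A)$ into $\mathcal Q(a)$ with $a_p=\alpha_p/(1+\alpha_p)$. Within a factor of two, $a_p$ equals $\alpha_p\wedge1$ and $t$ equals $u\wedge1$. We may therefore compute $\tau_j$ from $a$, put $\sigma_j=\tau_j\wedge1$, and minimize
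$$\Psi=\sup_{u>0}\max\big\{(u\wedge1)^s|R(u)|,\ \delta(u\wedge1)^{-\nu}|1-R(u)|\big\}$$
over $R\in\mathcal Q(a)$ with $R(0)=1$.

*Upper bound.* Fix $j$. For $j\le l\le(j+n-1)\wedge q$, Proposition 3 gives a $b_l$-filter $F_l$ with $b_l\asymp\tau_l$ that uses only the poles indexed by $S_l$. These sets are disjoint, so $R=\prod_lF_l$ belongs to $\mathcal Q(a)$. An empty product equals one. We have $0\le R\le1$ and
$$R(u)\le\prod_{l=j}^{j+n-1}\Big(1\wedge\frac{C\sigma_l}{u\wedge1}\Big),\qquad1-R(u)\le1\wedge\frac{C(u\wedge1)}{\sigma_j}. \tag{6}$$
Since $1\wedge x\le x^e$ for $0<e\le1$, this gives $\Psi\le C(B_j+\delta\sigma_j^{-\nu})$.

*Lower bound.* Let $R$ be arbitrary. Evaluation at $u=\beta$ gives $\Psi\ge\beta^s/2$. Define $u_*$ by $\delta u_*^{-\nu}=2\Psi$. Then
$$u_*\le\beta\le1,\qquad u_*^s\le2\Psi,\qquad|1-R|\le\tfrac12\ \text{ on }[0,u_*].$$
Choose $\Gamma\ge\Gamma_0$, depending only on $n$, such that $(1+4/\Gamma)^n\le4/3$ and $(n+4)\Gamma^{-1/2}\le1/16$.

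Suppose first that each of the intervals $(u_*\Gamma^{-2i},u_*\Gamma^{2-2i}]$, $1\le i\le n$, contains an effective parameter. Then $u_*\Gamma^{-2n}<\tau_j\le\tau_{j+n-1}\le u_*$ for some $j$. Hence $B_j+\delta\sigma_j^{-\nu}\le C\Psi$, as required.

Otherwise, let $u_0$ be the geometric midpoint of an interval containing none. For some $j\le q+1$,
$$\tau_{j-1}\le u_0/\Gamma,\qquad\sigma_j\ge\Gamma u_0 .$$
Then $\delta\sigma_j^{-\nu}\le C\Psi$, and it remains to prove $B_j\le C\Psi$.

Call $i\in\{j-1,\dots,j+n-2\}$ a *break* if $\sigma_{i+1}\ge\Gamma_0\sigma_i$. The index $j-1$ is a break. At every break $\sigma_i<1$, so $i\le q$ and Proposition 2 applies. Let $l$ be the last break, and put $k=l-j+1\le n-1$ and $b=\sigma_{l+1}$.

For $j\le p\le l$, apply Proposition 2 at the last break before $p$, and also at $l$. This gives
$$a_p\ge\frac{\sigma_p}{4\Gamma_0^{n}},\qquad a_p\ge\frac{\Gamma u_0}4,\qquad a_p\le4\tau_l\le b.$$
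Moreover, $\sigma_i\le\Gamma_0^nb$ for $l<i\le j+n-1$. Therefore
$$B_j\le Cb^s\prod_{p=j}^l\frac{a_p}b. \tag{7}$$

We now move these $k$ poles to $-b$ by setting
$$\widetilde R(u)=R(u)\prod_{p=j}^l\frac{1+u/a_p}{1+u/b}.$$
The $p$-th factor lies in $[1,b/a_p]$ for all $u\ge0$, and it is at most $1+4/\Gamma$ on $[0,u_0]$. Thus $1/2\le\widetilde R\le2$ on $[0,u_0]$.

By Proposition 2, the phase of the new tuple increases on $[u_0,b/\Gamma]$ by at most
$$\sum_{p<j}\sqrt{\frac{a_p}{u_0}}+\frac k{\sqrt\Gamma}+\sum_{p>l}\sqrt{\frac b{\Gamma a_p}}\le\frac{n+4}{\sqrt\Gamma}\le\frac1{16}.$$
By Proposition 1, the oscillation of $\widetilde R$ on this interval is at most $H/8$, where $H=\sup_{[0,\infty)}|\widetilde R|<\infty$.

Assume that $|\widetilde R|<1/4$ on $[b/\Gamma,\infty)$. Then $H\le\max\{2,\,1/4+H/8\}$, so $H\le2$. This gives $\widetilde R(u_0)<1/2$, a contradiction. Consequently $|R(u)|\ge\frac14\prod_{p=j}^l(a_p/b)$ at some $u\ge b/\Gamma$. By (7), $\Psi\ge cB_j$. □

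The theorem already settles the deterministic problem.

**Corollary 6.** *Let $\mathcal A$ be any finite grid, $r>0$ and $0<\delta\le1$. Consider all Hilbert space operators $A$ with $\|A\|\le1$, solutions $x=(A^*A)^rv$ with $\|v\|\le1$, and data with $\|y^\delta-Ax\|\le\delta$. Then*
$$\sup_{A,v,y^\delta}\ \min_{\mathbf c}\Big\|\sum_pc_p(A^*A+\alpha_pI)^{-1}A^*y^\delta-x\Big\|\asymp\Lambda_1,\qquad s=r,\quad\nu=\tfrac12 .$$

*Proof.* The error is $-R(A^*A)x+g(A^*A)A^*(y^\delta-Ax)$, and its norm is at most $2\Psi_1(\mathbf c)$.

Conversely, on a finite-dimensional space of bounded functions, the supremum norm is at most twice the maximum over a suitable finite set. Hence there are finitely many affine functions $\ell_i(\mathbf c)$, each of the form $t_i^rR(t_i)$ or $\delta\sqrt{t_i}\,g(t_i)$, with $\Psi_1\le2\max_i|\ell_i|$. Take $\pi$ from Proposition 4 and $A=\operatorname{diag}(\sqrt{t_i})$. On coordinates of the first kind use $v_i=\sqrt{\pi_i}$ and no noise. On the others use $v_i=0$ and noise $\delta\sqrt{\pi_i}$. The squared error is then $\sum\pi_i\ell_i(\mathbf c)^2\ge\frac18\inf\Psi_1^2$. Theorem 5 completes the proof. □

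### 3.3. Ranking from a random sample

In ranking, $L$ has trace at most one, and the coefficients can exploit the random difference between $L_{\mathbf x}$ and $L$. We therefore need a set of eigenvalues that has a small sum and controls all of $\mathcal Q(\mathcal A)$. Put
$$W=1+\sum_p\sqrt{\alpha_p}.$$

**Proposition 7.** *Let $\delta\le h\le1$ and $\alpha_1\ge\delta$. There is a set $\mathcal T\subset[c\delta q^{-2},\,h(1-cq^{-2})]$ with*
$$|\mathcal T|\le C\big(q+\log(1/\delta)\big),\qquad\sum_{t\in\mathcal T}t\le CW\sqrt h,$$
*such that for all $F\in\mathcal Q(\mathcal A)$ and $0\le e\le n$,*
$$\sup_{0<t\le h}t^e|F(t)|\le C\max_{t\in\mathcal T}t^e|F(t)|. \tag{8}$$

*Proof.* Substitute $u=t/(h-t)$. Then $a_p=\alpha_p/(h+\alpha_p)\in[\delta/(2h),1]$ and $t\asymp h(u\wedge1)$. We use two families of nodes:

- the points $u_i$ with $\phi(u_i)=i\pi/32$, $1\le i<16q$;
- the points $\exp(i/(2n))$, $i\in\mathbb Z$, that lie in $[u_1/(200n^2),\,200n^2]$.

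We have $u_1\le a_1$. The inequality $\arctan x\le x$ gives $u_1\ge ca_1q^{-2}$ and $u_{16q-1}\le Cq^2$. This proves the claims on location and cardinality.

The second family contributes at most $Ch$ to $\sum t$. The first contributes at most
$$\frac{32h}\pi\int_0^\infty\frac u{1+u}\,d\phi(u)=16h\sum_p\frac{\sqrt{a_p}}{1+\sqrt{a_p}}\le16W\sqrt h.$$

By Proposition 1, $\sup|F|\le2\max_i|F(u_i)|$. This proves the bound (8) at points $u\le u_1$.

For $u>u_1$, put $b=u\wedge1$ and $G(w)=b^e\big(\frac w{w+b}\big)^nF(w)$. The corresponding phase is $\phi(w)+n\arctan\sqrt{w/b}$. Each of its two terms increases by at most $1/8$ on every interval into which the nodes divide $(0,\infty)$. By Proposition 1, $\sup|G|$ is at most twice the maximum of $|G|$ over the nodes. Finally, $(u\wedge1)^e|F(u)|\le2^n|G(u)|$, and $|G(w)|\le(w\wedge1)^e|F(w)|$ for all $w$. □

**Theorem 8.** *Let $r>0$ and $0\le\theta\le1/2$, with the notation (3). There are $m_0$ and $c_0\in(0,1)$, depending only on $r$ and $\theta$, with the following property. If $m\ge m_0$ and*
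$$\mathcal A\subset[m^{-1/2},1],\qquad q\le m^{1/(30(r+1))}, \tag{9}$$
*then, for $h=c_0W^{-2}$,*
$$c\Lambda_h\le E_m(\mathcal A,r)\le C\Lambda_1,\qquad\Lambda_h\ge h^s\Lambda_1 .$$
*In particular, $E_m(\mathcal A,r)\asymp\Lambda_1$ when $W$ is bounded, with constants depending also on that bound. The upper bound is achieved by coefficients that depend only on $\mathcal A,m,r,\theta$.*

*Proof.* Since $h\alpha_p\le\alpha_p\wedge h\le\alpha_p$, passing from $1$ to $h$ multiplies each $\sigma_j$ by a factor in $[h,1]$. Hence $\Lambda_h\ge h^s\Lambda_1$.

*Upper bound.* Let $j$ attain the minimum in $\Lambda_1$. If $\sigma_j\ge\delta$, construct $R$ as in (6), directly with $a_p=\alpha_p$ and $u=t$, and put $(\sigma,B)=(\sigma_j,B_j)$.

If $\sigma_j<\delta$, then $\tau_j<\delta\le\alpha_j$. Proposition 3 provides a $b$-filter $R$ with $b\asymp\delta$. In this case put $(\sigma,B)=(\delta,\delta^{s\wedge1})$, so that $B+\delta\sigma^{-\nu}\le2\delta^\theta\le2\delta\sigma_j^{-\nu}$.

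In both cases $\delta\le\sigma\le1$, $\sigma^s\le B$ and $B+\delta\sigma^{-\nu}\le2\Lambda_1$. On $(0,1]$ we have
$$0\le R\le1\wedge\frac{C\sigma}t,\qquad t^sR\le CB,\qquad t^rR\le CB\sigma^{-\theta},\qquad0\le g\le\frac C{t+\sigma}.$$

Let $D=\|L-L_{\mathbf x}\|_{HS}$. Independence and boundedness give $\mathbb ED^2\le C\delta^2$ and $\mathbb E\|\xi\|^2\le\delta^2$. By (5),
$$\|f\|_\theta\le\|L_{\mathbf x}^\theta f\|+D^\theta\|f\|,\qquad\|L^r-L_{\mathbf x}^r\|\le CD^{r\wedge1}.$$
Thus the $\|\cdot\|_\theta$-norm of (1) is at most
$$C\big(1+(D/\sigma)^\theta\big)\big(B+\sigma^\theta D^{r\wedge1}+\sigma^{-\nu}\|\xi\|\big).$$
By the Cauchy–Schwarz and Jensen inequalities, its expectation is at most $C(B+\sigma^\theta\delta^{r\wedge1}+\delta\sigma^{-\nu})$. The middle term is bounded by $B$ if $r\le1$, and by $\delta\sigma^{-\nu}$ if $r>1$.

*Lower bound, Step 1: the spectrum.* By (9), $q\le\beta^{-1/15}$ and $h\ge cq^{-2}$. So $\delta\le\beta\le h/2$ for large $m$. Add the point $\beta$ to the set $\mathcal T$ of Proposition 7, and choose $c_0$ so that $\sum_{\mathcal T}t\le1/4$. Let $t_-$ and $t_+$ be the smallest and largest points of $\mathcal T$.

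Consider the $N\le C(q+\log m)$ affine functions of $\mathbf c$
$$\ell_t^+=t^sR(t)\quad(t\in\mathcal T,\ t\ge\beta),\qquad\ell_t^-=\delta t^\theta g(t)\quad(t\in\mathcal T,\ t\le\beta),$$
and let $\Phi$ be the maximum of their moduli. Note that $\delta t^\theta g=\delta t^{-\nu}(1-R)$. The two functions at $t=\beta$ give $\Phi\ge\beta^s/2$. Furthermore,
$$\delta t^{-\nu}|1-R|\le\beta^s+t^s|R|\quad(t\ge\beta),\qquad t^s|R|\le\beta^s+\delta t^{-\nu}|1-R|\quad(t\le\beta).$$
With suprema taken over $[0,h]$, (8) now yields, for all $\mathbf c$,
$$\Psi_h\le C\Phi,\qquad\|R\|_\infty\le C\beta^{-s}\Phi,\qquad\|g\|_\infty\le C\delta^{-1}t_-^{-\theta}\Phi\le Cq\delta^{-3/2}\Phi. \tag{10}$$

Take the weights $\pi_t^\pm$ from Proposition 4, and put $\Phi_\pi^2=\sum\pi_t^\pm(\ell_t^\pm)^2$. By Theorem 5, for all $\mathbf c$,
$$\Phi_\pi\ge c\Lambda_h,\qquad\Phi\le\sqrt{2N}\,\Phi_\pi. \tag{11}$$

*Step 2: the distribution.* For each $\ell_t^+$ introduce one *signal* coordinate. For each $\ell_t^-$ introduce a block of $N_t=\lceil\pi_t^-/(4t)\rceil$ *noise* coordinates. Give every coordinate associated with $t$ the value $\lambda_i=t$. Then $\sum_i\lambda_i\le3/4$.

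Let $X$ be the Euclidean unit ball in these coordinates, with basis $(\mathbf e_i)$, and let $K(x,x')=\langle x,x'\rangle$. Let $x=\pm\mathbf e_i$ with probability $\lambda_i/2$ each, and $x=0$ otherwise. Then $L=\operatorname{diag}(\lambda_i)$.

Let $f_\rho$ have signal coordinates $t^r\sqrt{\pi_t^+}$ and noise coordinates zero. If $x=\pm\mathbf e_i$ for a noise coordinate $i$, let $y$ be an independent random sign. Otherwise let $y=f_\rho(x)$. This triple belongs to $\mathcal P_r$.

*Step 3: a typical sample.* Write $\bar x$ and $\bar\varepsilon$ for sample means, and put
$$T=\frac1m\sum_kx_k\otimes x_k=\operatorname{diag}(\hat\lambda_i),\qquad\zeta=\frac1m\sum_k\varepsilon_kx_k .$$
Then $L_{\mathbf x}=T-\bar x\otimes\bar x$ and $\xi=\zeta-\bar\varepsilon\bar x$. The vector $\zeta$ is supported on the noise coordinates. Let $Z_t$ be the squared norm of its block associated with $t$.

We claim that, for large $m$, with probability at least $1/2$,
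$$|\hat\lambda_i-\lambda_i|\le\delta\sqrt{\lambda_i}\log m,\qquad\|\bar x\|,\,|\bar\varepsilon|,\,\|\zeta\|\le\delta\log m,\qquad Z_t\ge\delta^2\pi_t^-/8 \tag{12}$$
for all coordinates and all noise blocks.

The first bound follows from Chernoff's inequality, because $m\lambda_i\ge c\sqrt m/q^2$ and there are at most $1/t_-\le m$ coordinates. The second follows from Markov's inequality for the squared norms. For the third, expanding the square gives
$$\mathbb EZ_t=\frac{N_tt}m\ge\frac{\delta^2\pi_t^-}4,\qquad\operatorname{Var}Z_t\le\frac{mN_tt+2m^2N_tt^2}{m^4}\le\frac3{N_t}(\mathbb EZ_t)^2.$$
Since $N_t\ge1/(8N\beta)$, Chebyshev's inequality and a union bound give failure probability at most $96N^2\beta$, which tends to zero. This proves the claim.

*Step 4: comparison for all coefficients.* Assume (12), and put
$$\Delta_0=-R(L)f_\rho+g(L)\zeta,\qquad\Delta_1=-R(T)f_\rho+g(T)\zeta.$$
Let $\Delta_2$ be the actual error (1). Signal and noise have disjoint supports, so
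$$\|\Delta_0\|_\theta^2\ge\Phi_\pi^2/8. \tag{13}$$

For large $m$ we have $\hat\lambda_i\ge\lambda_i/2$, and the spectra of $L$, $T$ and $L_{\mathbf x}$ lie in $J=[t_-/2,(h+t_+)/2]$. Apply Proposition 1 in the variable $u=t/(h-t)$, using $u\phi'(u)\le q/4$. For $F\in\mathcal Q(\mathcal A)$ and $t\in J$ this gives
$$|F'(t)|\le\frac{qh\|F\|_\infty}{2t(h-t)}\le\frac{Cq^3\|F\|_\infty}t. \tag{14}$$

On signal coordinates $\lambda_i^{s-1/2}\le\beta^{\theta-1/2}$. On noise coordinates $\lambda_i^{\theta-1/2}\le t_-^{\theta-1/2}$. By (10), (12), (14) and $\delta=\beta^{r+1}$,
$$\|\Delta_1-\Delta_0\|_\theta\le Cq^3\delta\log m\,\big(\beta^{\theta-1/2}\|R\|_\infty+t_-^{\theta-1/2}\|g\|_\infty\|\zeta\|\big)\le Cq^4\beta^{1/2}(\log m)^2\,\Phi .$$

Next, (14) shows that on $J$ we have $\operatorname{Lip}(R)\le Cq^3\|g\|_\infty$ and $\operatorname{Lip}(g)\le Cq^5\delta^{-1}\|g\|_\infty$. Also $\|L_{\mathbf x}-T\|_{HS}=\|\bar x\|^2$. By (5), (10) and (12),
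$$\|\Delta_2-\Delta_1\|_\theta\le\big(\operatorname{Lip}(R)+\operatorname{Lip}(g)\|\zeta\|\big)\|\bar x\|^2+\|g\|_\infty|\bar\varepsilon|\,\|\bar x\|\le Cq^6\delta^{1/2}(\log m)^3\,\Phi .$$

Together with (11), these estimates give
$$\|\Delta_2-\Delta_0\|_\theta\le Cq^7\beta^{1/2}(\log m)^4\,\Phi_\pi\le C\beta^{1/30}(\log m)^4\,\Phi_\pi .$$
The last coefficient tends to zero. By (13) and (11), on the event (12) we obtain $\|\Delta_2\|_\theta\ge\Phi_\pi/4\ge c\Lambda_h$ simultaneously for all $\mathbf c\in\mathbb R^q$. □

**Remark 1.** Since $\Lambda_h\ge\beta^s$, no grid satisfying (9) and no coefficients improve the worst-case orders given in [1] for the excess risk and the $\mathcal H_K$-error. The least favourable triple depends on $m$ and on the grid. The proof allows $c_0$ and $m_0$ to be chosen uniformly for $r$ in a compact subset of $(0,\infty)$.

**Remark 2.** By (4), $\tau_j$ and $\alpha_j$ differ at most by the factor $(4q/\pi)^2$. For fixed $q$ we may therefore replace $\sigma_j$ by $\alpha_j$ in $\Lambda_1$, setting $\alpha_j=1$ for $j>q$. If also $s\le1$, the error has the order $\min_p(\alpha_p^s+\delta\alpha_p^{-\nu})$, which a single ranker already achieves. For $s>1$, the gain from combining is given by the product in (2).

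## 4. Consequences for the choice of the grid

### 4.1. Order optimal grids

Let $d^{(n)}(\beta)$ be the sum $\sum_p(\sqrt{\alpha_p/\beta}\wedge\sqrt{\beta/\alpha_p})$ with its $n-1$ largest terms deleted. It is zero if $q<n$.

**Theorem 9.** *Fix $r>0$ and $\theta\in[0,1/2]$, and let $n=\lceil r+\theta\rceil$. Let the grids $\mathcal A_m$ satisfy (9) and have bounded $W$. Then*
$$E_m(\mathcal A_m,r)=O\big(m^{-\frac{r+\theta}{2r+2}}\big)\quad\Longleftrightarrow\quad\liminf_{m\to\infty}d^{(n)}\big(m^{-\frac1{2r+2}}\big)>0.$$

*Proof.* Here constants may depend on the sequence of grids. By Theorem 8, the left statement is equivalent to $\Lambda_1=O(\beta^s)$.

Suppose this holds, and let $j$ be the minimizing index. The term $\delta\sigma_j^{-\nu}$ gives $\sigma_j\ge c\beta$. The term $B_j$ then gives $\sigma_{j+n-1}\le C\beta$. For large $m$, therefore, $\tau_j,\dots,\tau_{j+n-1}$ are all of order $\beta$. By Proposition 3(b), every residue class of indices modulo $n$ contributes at least $c$ to $d(\beta)$. Deleting $n-1$ terms leaves one class intact, so $d^{(n)}(\beta)\ge c$.

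Conversely, suppose that $d^{(n)}(\beta)\ge c$. Arrange the terms of $d(\beta)$ in decreasing order and deal them cyclically into $n$ classes. Each class has sum at least $c/n$, so by Proposition 3(a) it supplies a $b$-filter with $b\asymp\beta$. The product of these filters has $\Psi_1\le C\beta^s$. Theorem 5 gives $\Lambda_1\le C\beta^s$. □

Two examples illustrate the criterion. Assume the hypotheses of the theorem and $q\ge2n$.

- If all parameters lie in $[\alpha,2\alpha]$, the grid is order optimal exactly when $\alpha/q^2\lesssim\beta\lesssim q^2\alpha$. Thus $q$ nearly identical rankers can repair a mistuning by a factor of order $q^2$ in either direction, and no more.
- For an arithmetic grid $\alpha_p=p\alpha$, the type used in [1, Section 4.1], the exact range is $\alpha/q\lesssim\beta\lesssim q^3\alpha$.

### 4.2. One grid for an interval of smoothness indices

Fix $\theta\in[0,1/2]$ and $0<r_0<r_1$. The smallest loss achievable with $q$ rankers chosen in advance is
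$$F_q(m)=\inf_{\mathcal A}\ \sup_{r_0\le r\le r_1}m^{\frac{r+\theta}{2r+2}}E_m(\mathcal A,r),$$
where $\mathcal A$ runs over the $q$-point grids in $[m^{-1/2},1]$. The coefficients are still the ideal ones. Put
$$\omega(s)=\int_0^s\lceil x\rceil\,dx,\qquad\kappa=(1-\theta)\int_{r_0}^{r_1}\frac{\omega(r+\theta)}{(r+1)^3}\,dr .$$

**Theorem 10.** *There are $c,C,m_0$, depending only on $r_0,r_1,\theta$, with the following property. For every $\epsilon>0$ there is $q_0$ such that, for $m\ge m_0$ and $q_0\le q\le m^{1/(30(r_1+1))}$,*
$$c\,m^{\frac{\kappa-\epsilon}{2q}}\le F_q(m)\le C\,m^{\frac{\kappa+\epsilon}{2q}}.$$
*In particular, for $q=q(m)\le m^{1/(30(r_1+1))}$, the loss is bounded if and only if $\liminf q/\log m>0$.*

*Proof.* Use the variable $y=1/(r+1)\in[y_1,y_0]$, where $y_i=1/(r_i+1)$. Then $\beta=\delta^y$ and $s=1/y-\nu$. The exponents in $B_j$ are the continuous functions $w_i(y)=1\wedge(s-i+1)_+$, $i\ge1$. They satisfy $\sum_iw_i=s$ and $\sum_iiw_i=\omega(s)$. With $k(y)=\nu y\,\omega(s)$ we have $\kappa=\int_{y_1}^{y_0}k$.

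Write $\sigma_j=\delta^{x_j}$, so that $x_j$ is non-increasing. Within a factor of two, $\Lambda_h/\beta^s$ equals $\delta^{-G(y)}$, where
$$G(y)=\min_{j\le q+1}\max\Big\{\nu(x_j-y),\ \sum_iw_i(y)(y-x_{j+i-1})\Big\}\ge0. \tag{15}$$

*Lower bound.* By Theorem 8, with $h$ chosen independently of $r$, it suffices to show that $\gamma=\sup_yG(y)$ satisfies $q\gamma\ge\kappa-o(1)$, uniformly in the grid. We may assume $q\gamma\le\kappa$.

For each $y$, the minimizing index in (15) satisfies $-\gamma/s\le x_j-y\le\gamma/\nu$. Hence every point of $[y_1,y_0]$ is within $O(1/q)$ of some $x_j$.

Fix a small $\eta>0$, let $q$ be large, and take any $j\le q+1$ with $x_j\in[y_1+\eta,y_0-\eta]$. Put $z_j=x_j-\gamma/\nu$. For $y$ slightly below $z_j$, the minimizing index in (15) must exceed $j$; in particular $j\le q$. The sum in (15) is non-decreasing in that index. Letting $y\uparrow z_j$, we get $\sum_iw_i(z_j)(z_j-x_{j+i})\le\gamma$. Since $s+\nu=1/z_j$, this is equivalent to
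$$\nu z_j\sum_iw_i(z_j)(x_j-x_{j+i})\le\gamma .$$

Sum over these $j$, and split each $x_j-x_{j+i}$ into $i$ consecutive differences. For each $i$, the left side gives $i$ Riemann sums of $\nu yw_i(y)$, with mesh and displacement of the evaluation points $O(1/q)$. Therefore
$$q\gamma\ge\int_{y_1+\eta}^{y_0-\eta}k(y)\,dy-o(1).$$
Let $\eta\downarrow0$.

*Upper bound.* Fix $\eta>0$ with $[y_1-\eta,y_0+\eta]\subset(0,1)$. Define $\gamma$ and $x_0>\dots>x_q$ by
$$q\gamma=\int_{y_1-\eta}^{y_0+\eta}k,\qquad\int_{x_j}^{y_0+\eta}k=j\gamma,$$
and take $\alpha_j=\delta^{x_j}$ for $1\le j\le q$.

Given $y$, let $j$ be the first index with $x_j\le y+\gamma/\nu$. For large $q$ we have $1\le j\le q-n$. The nearby spacings equal $(1+o(1))\gamma/k(y)$, and $y<x_{j-1}-\gamma/\nu$. Uniformly in $y$, this gives
$$\sum_iw_i(y)(y-x_{j+i-1})\le(1+o(1))\frac{\gamma\,\omega(s)}{k(y)}-\frac{s\gamma}\nu=(1+o(1))\gamma .$$
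Also $\nu(x_j-y)\le\gamma$. Thus the extrapolation residual $R(t)=\prod_{l=j}^{j+n-1}\alpha_l/(t+\alpha_l)$ satisfies $\Psi_1\le C\beta^s\delta^{-(1+o(1))\gamma}$. Theorems 5 and 8 give the same bound for $E_m(\mathcal A,r)$. Let $\eta\downarrow0$.

The last assertion follows from the two bounds and the fact that $F_q(m)$ is non-increasing in $q$. □

**Remark 3.** For $\theta=1/2$, $r_1=1/2$ and $r_0\downarrow0$, the constant $\kappa$ tends to $7/72$. So although no fixed number of prescribed parameters is order optimal over this range, the unavoidable loss grows slowly with $m$.
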